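\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Diag}{Diag}

\title{An elementary proof of the tilt stability criteria\\ for semidefinite programs with a convex feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Pan and Bi found point-based sufficient conditions for tilt stability in nonlinear semidefinite programs with a convex feasible set, which require no constraint nondegeneracy. We give a short proof of them. It uses the Lagrange multiplier rule, Taylor's formula and a one-line inequality for the product of two semidefinite matrices. No second-order generalized derivative appears, and no eigenvalue is followed along a sequence. The proof covers both of their sufficient conditions at once, and it needs the Hessian of the objective to be positive semidefinite only at the solution. We also derive their necessary conditions from the inverse function theorem, with two of the hypotheses removed.
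\end{abstract}

\section{Introduction}\label{sec1}

A local minimizer is tilt-stable, in the sense of Poliquin and Rockafellar \cite{PR98}, if it stays locally unique and moves in a Lipschitz way when a small linear term is added to the objective. For a wide class of functions this amounts to a quadratic growth condition that is uniform over the tilted problems; see \cite{BS00,DL13}. For nonlinear programs with linearly independent active gradients, it is equivalent to the strong second-order sufficient condition (SSOSC) \cite{MR12}. Characterizations under much weaker constraint qualifications are given in \cite{GM15}, and in \cite{BGM19} for one second-order cone constraint.

For semidefinite programs (SDPs), the equivalence with the SSOSC under constraint nondegeneracy follows from the work of Sun \cite{Sun06} and of Mordukhovich, Nghia and Rockafellar \cite{MNR15}. For convex composite problems, Nghia \cite{Nghia24} and Cui, Hoheisel, Nghia and Sun \cite{CHNS24} expressed tilt stability by asking that the kernel of a Hessian meet a certain set only at the origin. Liu, Pan and Bi \cite{LPB24} obtained criteria of this type, without nondegeneracy, for the problem
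\begin{equation}\label{P}
 \min_{x\in\mathbb{X}}\big\{\varphi(x)\ \ {\rm s.t.}\ \ \A x=b,\ g(x)\succeq0\big\}.
\end{equation}
Here $\mathbb{X}$ is a Euclidean space, $\A:\mathbb{X}\to\mathbb{R}^m$ is linear, and $g$ is a $\mathcal{C}^2$ mapping from $\mathbb{X}$ to the space $\mathbb{S}^n$ of symmetric matrices such that $\langle S,g(\cdot)\rangle$ is convex for every $S\preceq0$. The feasible set $\Gamma$ is then closed and convex. The function $\varphi$ is $\mathcal{C}^2$ on an open set containing $\Gamma$.

The main theorem of \cite{LPB24}, Theorem 3.1 there, is a sufficient condition stated through a multiplier of minimum rank. Their Theorem 3.2 is a variant for a unique matrix multiplier, and their Theorems 3.3 and 3.4 are necessary conditions for affine $g$. The proofs rest on a characterization of tilt stability by second subderivatives, a chain rule for parabolically regular sets, and the second-order tangent sets of the semidefinite cone. These are combined with a limit analysis of eigenvalue index sets.

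Another route to sufficiency is now available. Wang, Ding, Zhang and Zhao \cite{WDZZ22} showed that the SSOSC for a nonlinear SDP is equivalent to strong variational sufficiency. Benko and Rockafellar \cite[Theorem 1.1]{BR26} showed that, under the basic constraint qualification, strong variational sufficiency at all multipliers implies a property that includes tilt stability. Together these two theorems yield Theorem \ref{suff} below, even for nonconvex constraints, but they depend on the theory of variational convexity and prox-regularity.

The contribution of this note is a proof that needs neither body of theory. Its idea is as follows. If $S$ is a multiplier at $x$ and $z$ is any feasible point, then $g(x)S=0$, and hence
\[
 \|(g(z)-g(x))S\|_F^2=\|g(z)S\|_F^2\le\|g(z)\|_2\,\|S\|_2\,\langle-S,g(z)\rangle .
\]
The last factor is one of the two terms that make up the growth of the tilted objective from $x$ to $z$. So growth can fail to be quadratic only along directions $w$ with $(g'(x)w)S=0$. The constant in the estimate involves only norms, so changes of rank play no role.

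Section \ref{sec3.1} carries this out and deduces \cite[Theorems 3.1 and 3.2]{LPB24}. Section \ref{sec3.2}, which is independent of it, proves \cite[Theorems 3.3 and 3.4]{LPB24}. Section \ref{sec3.3} treats linear SDPs. Beyond calculus and linear algebra we quote two textbook facts: the convex multiplier rule and, for necessity only, the continuity of proximal mappings.

\section{Notation and preliminaries}\label{sec2}

The space $\mathbb{S}^n$ carries the trace inner product. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\mathbb{B}(x,\delta)$ for a closed ball, and $\nabla g(x)$ for the adjoint of the derivative $g'(x)$. Throughout, $x^*$ is a local optimal solution of \eqref{P}, $X^*:=g(x^*)$, and we assume Slater's condition:
\begin{equation}\label{slater}
 \A\widehat{x}=b\ \ {\rm and}\ \ g(\widehat{x})\succeq\eta I\quad\text{for some }\widehat{x}\in\mathbb{X}\text{ and }\eta>0.
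\end{equation}
The assumption in \cite{LPB24} is that $\mathcal{G}(x):=(\A x-b,g(x))-\{0\}\times\mathbb{S}^n_+$ is metrically regular at $(x^*,(0,0))$. This makes ${\rm dist}(x^*,\mathcal{G}^{-1}(0,\eta I))$ finite for small $\eta>0$, so it implies \eqref{slater}.

\subsection{A matrix inequality}\label{sec2.1}

The following inequality is folklore. Square-root estimates of this kind underlie Sturm's error bounds for linear matrix inequalities \cite{Sturm00}.

\begin{lemma}\label{product}
If $Y\succeq0$ and $S\preceq0$, then $\|YS\|_F^2\le\|Y\|_2\|S\|_2\langle-S,Y\rangle$.
\end{lemma}
\begin{proof}
With $Z=-S$ we have $YZ=Y^{1/2}(Y^{1/2}Z^{1/2})Z^{1/2}$ and $\|Y^{1/2}Z^{1/2}\|_F^2=\langle Z,Y\rangle$.
\end{proof}

\subsection{Tilt stability and multipliers}\label{sec2.2}

\begin{definition}\label{tilt}
{\rm(\cite{PR98})} The solution $x^*$ is tilt-stable if, for some $\delta>0$, the mapping
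\[
 M_\delta(v):=\mathop{\arg\min}_{x\in\Gamma\cap\mathbb{B}(x^*,\delta)}\big\{\varphi(x)-\langle v,x\rangle\big\}
\]
satisfies $M_\delta(0)=\{x^*\}$ and is single-valued and Lipschitz continuous near $v=0$.
\end{definition}

Call $x\in\Gamma$ \emph{stationary for the tilt $v$} if $\langle\nabla\varphi(x)-v,z-x\rangle\ge0$ for all $z\in\Gamma$. Since $\Gamma$ is convex, every local minimizer of $\varphi-\langle v,\cdot\rangle$ on $\Gamma$ is stationary for $v$. Put $L_S:=\varphi+\langle S,g(\cdot)\rangle$, and for $x\in\Gamma$ define the sets of matrix multipliers
\[
 \Lambda(x,v):=\big\{S\preceq0\ |\ g(x)S=0,\ \nabla L_S(x)-v\in\Img\A^*\big\},\qquad\Lambda^*:=\Lambda(x^*,0).
\]
Thus $\Lambda^*$ consists of the matrix components of the multiplier pairs $(y,S)$ used in \cite{LPB24}. The next lemma is standard.

\begin{lemma}\label{mult}
A point $x\in\Gamma$ is stationary for $v$ if and only if $\Lambda(x,v)\ne\emptyset$. Every $S\in\Lambda(x,v)$ satisfies $\eta\|S\|_F\le\langle\nabla\varphi(x)-v,\widehat{x}-x\rangle$.
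\end{lemma}
\begin{proof}
A stationary $x$ minimizes the linear function $f=\langle\nabla\varphi(x)-v,\cdot\rangle$ on $\Gamma$. Under \eqref{slater}, the convex multiplier rule \cite[Section 8.3, Theorem 1]{Lue69} gives $S\preceq0$ such that $\langle S,g(x)\rangle=0$ and $x$ minimizes $f+\langle S,g(\cdot)\rangle$ on $\A^{-1}(b)$. Then $g(x)S=0$ by Lemma \ref{product}, and so $S\in\Lambda(x,v)$.

Conversely, let $S\in\Lambda(x,v)$ and $z\in\Gamma$. Since $\langle S,g(\cdot)\rangle$ is convex and vanishes at $x$, and $z-x\in\Ker\A$,
\[
 0\le\langle-S,g(z)\rangle\le-\langle\nabla g(x)S,z-x\rangle=\langle\nabla\varphi(x)-v,z-x\rangle .
\]
Hence $x$ is stationary. For the bound, take $z=\widehat{x}$ and use $\langle-S,g(\widehat{x})\rangle\ge\eta\,{\rm tr}(-S)\ge\eta\|S\|_F$.
\end{proof}

\section{Tilt stability of nonlinear SDPs}\label{sec3}

For $S\in\Lambda^*$ consider the subspace
\[
 \Z(S):=\big\{w\in\Ker\A\ |\ \nabla^2L_S(x^*)w=0,\ \ (g'(x^*)w)S=0\big\}.
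\]
When $\nabla^2L_S(x^*)\succeq0$, the condition $\Z(S)=\{0\}$ is a way of writing the SSOSC at the multiplier $S$. We shall not need this interpretation.

The criteria of \cite{LPB24} involve two further sets. Let $\mathbb{O}(X^*)$ be the set of orthogonal matrices $R$ such that $R^\top X^*R$ is diagonal with nonincreasing entries. Given $S^*\in\Lambda^*$ of rank $r$, let $R_{\gamma^*}$ consist of the last $r$ columns of $R$, and put
\begin{align*}
 \Upsilon&:=\big\{w\in\mathbb{X}\ |\ (g'(x^*)w)R_{\gamma^*}=0\ \text{for some }R\in\mathbb{O}(X^*)\big\},\\
 \widehat{\Upsilon}&:=\big\{w\in\mathbb{X}\ |\ (g'(x^*)w)S^*=0\big\}.
\end{align*}

\begin{remark}\label{dictionary}
These are the sets $\Upsilon=\Upsilon^*$ and $\widehat{\Upsilon}=\widehat{\Upsilon}^*=\widetilde{\Upsilon}=\widetilde{\Upsilon}^*$ of \cite{LPB24}. There the unstarred sets are written with an auxiliary partition of the indices, one part of which is a set $\widetilde{\gamma}^*\supset\gamma^*$. Every such partition forces the columns of $R^\top(g'(x^*)w)R$ indexed by $\gamma^*$ to vanish, and the trivial partition ($\widetilde{\gamma}^*=\gamma^*$, $\beta_+^*=\beta^*$) requires nothing else. In $\Upsilon$, the matrix $R$, written $P^*Q$ there, runs through $\mathbb{O}(X^*)$. In the other sets it also gives an ordered diagonalization of $S^*$, so that the columns of $R_{\gamma^*}$ span $\Img S^*$.
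\end{remark}

\subsection{Sufficient conditions for tilt stability}\label{sec3.1}

Testing a second-order condition at every multiplier goes back to Kojima \cite{Kojima80} in nonlinear programming. Proving uniform growth by contradiction, and deducing Lipschitz stability from it, is also a classical pattern; see \cite[Chapters 4 and 5]{BS00}. Lemma \ref{product} is what lets it work directly for the semidefinite cone.

\begin{theorem}\label{suff}
Suppose that $\nabla^2\varphi(x^*)\succeq0$ and that $\Z(S)=\{0\}$ for every $S\in\Lambda^*$. Then $x^*$ is tilt-stable.
\end{theorem}
\begin{proof}
{\bf Step 1: uniform quadratic growth.} We claim that there is $\varepsilon\in(0,1]$ such that
\begin{equation}\label{growth}
 \varphi(z)-\varphi(x)-\langle v,z-x\rangle\ge\varepsilon\|z-x\|^2
\end{equation}
whenever $x,z\in\Gamma\cap\mathbb{B}(x^*,\varepsilon)$, $\|v\|\le\varepsilon$, and $x$ is stationary for $v$.

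If not, take a violating triple $(x^k,z^k,v^k)$ for each $\varepsilon=1/k$. Then $t_k:=\|z^k-x^k\|>0$; put $w^k:=(z^k-x^k)/t_k$. Lemma \ref{mult} provides a bounded sequence $S^k\in\Lambda(x^k,v^k)$. Along a subsequence, $S^k\to S$ and $w^k\to w$. By continuity $S\in\Lambda^*$, and $w$ is a unit vector in $\Ker\A$.

Since $S^k\in\Lambda(x^k,v^k)$ and $z^k-x^k\in\Ker\A$, the left side of \eqref{growth} at $(x^k,z^k,v^k)$ equals
\[
 \big[L_{S^k}(z^k)-L_{S^k}(x^k)-\langle\nabla L_{S^k}(x^k),z^k-x^k\rangle\big]+\langle-S^k,g(z^k)\rangle .
\]
Divide by $t_k^2$ and apply Taylor's formula to the bracket. For some $\xi^k\in[x^k,z^k]$ we get
\[
 \tfrac12\langle\nabla^2L_{S^k}(\xi^k)w^k,w^k\rangle+t_k^{-2}\langle-S^k,g(z^k)\rangle<1/k .
\]
The second term is nonnegative. The first tends to $\frac12\langle\nabla^2L_S(x^*)w,w\rangle$, and $\nabla^2L_S(x^*)\succeq0$ because $\nabla^2\varphi(x^*)\succeq0$ and $\langle S,g(\cdot)\rangle$ is convex. Hence both terms tend to zero, and $\nabla^2L_S(x^*)w=0$. Now $g(x^k)S^k=0$ and Lemma \ref{product} give
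\[
 \Big\|\frac{g(z^k)-g(x^k)}{t_k}\,S^k\Big\|_F^2=\frac{\|g(z^k)S^k\|_F^2}{t_k^2}
 \le\|g(z^k)\|_2\|S^k\|_2\,\frac{\langle-S^k,g(z^k)\rangle}{t_k^2}\ \longrightarrow\ 0 .
\]
As $g$ is $\mathcal{C}^1$, the left side tends to $\|(g'(x^*)w)S\|_F^2$. So the unit vector $w$ lies in $\Z(S)$, a contradiction.

\medskip\noindent
{\bf Step 2: from growth to tilt stability.} Let $\|v\|<\varepsilon^2$. The set $M_\varepsilon(v)$ is nonempty by compactness; let $x$ belong to it. Since $x^*$ is stationary for the tilt $0$, inequality \eqref{growth} and the minimality of $x$ give
\[
 \varepsilon\|x-x^*\|^2\le\varphi(x)-\varphi(x^*)\le\langle v,x-x^*\rangle .
\]
Thus $\|x-x^*\|\le\|v\|/\varepsilon<\varepsilon$. It follows that $M_\varepsilon(0)=\{x^*\}$, and that $x$ is interior to the ball and hence stationary for $v$. For any $v'$ and any $x'\in M_\varepsilon(v')$, inequality \eqref{growth} and the minimality of $x'$ give
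\[
 \varepsilon\|x'-x\|^2\le\varphi(x')-\varphi(x)-\langle v,x'-x\rangle\le\langle v'-v,x'-x\rangle .
\]
Therefore $\|x'-x\|\le\|v'-v\|/\varepsilon$, so $M_\varepsilon$ is single-valued and Lipschitz continuous near $0$.
\end{proof}

The two sufficient conditions of Liu, Pan and Bi are special cases. They were stated under the stronger assumption that $\nabla^2\varphi\succeq0$ on a neighborhood of $x^*$.

\begin{corollary}\label{LPBsuff}
{\rm(\cite[Theorems 3.1 and 3.2]{LPB24})} Suppose that $\nabla^2\varphi(x^*)\succeq0$, and let $S^*\in\Lambda^*$. Then $x^*$ is tilt-stable in each of the following cases:
\begin{itemize}
\item[(i)] $S^*$ has minimum rank in $\Lambda^*$, and $\Ker\nabla^2\varphi(x^*)\cap\Ker\A\cap\{\nabla\varphi(x^*)\}^\perp\cap\Upsilon=\{0\}$;
\item[(ii)] $\Lambda^*=\{S^*\}$, and $\Ker\nabla^2\varphi(x^*)\cap\Ker\A\cap\widehat{\Upsilon}=\{0\}$.
\end{itemize}
\end{corollary}
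\begin{proof}
Let $S\in\Lambda^*$, $w\in\Z(S)$ and $W:=g'(x^*)w$, so that $\A w=0$ and $WS=0$. By Theorem \ref{suff} it is enough to show $w=0$. From $0\preceq\nabla^2\varphi(x^*)\preceq\nabla^2L_S(x^*)$ we get $\nabla^2\varphi(x^*)w=0$. This settles (ii).

In case (i), $\nabla L_S(x^*)\in\Img\A^*$ gives $\langle\nabla\varphi(x^*),w\rangle=-{\rm tr}(WS)=0$. The subspace $\Img S$ lies in $\Ker X^*\cap\Ker W$ and has dimension at least $r={\rm rank}\,S^*$. Any $r$ orthonormal vectors in it can be taken as the last $r$ columns of some $R\in\mathbb{O}(X^*)$, and then $WR_{\gamma^*}=0$. Hence $w\in\Upsilon$, and so $w=0$.
\end{proof}

\subsection{Necessary conditions for tilt stability}\label{sec3.2}

In this subsection no sign condition is imposed on $\nabla^2\varphi$. We first need to know that nearby stationary points are the tilted minimizers. This is clear for convex $\varphi$ and known in general (see \cite{PR98} and \cite[Theorem 2.3(b)]{BR26}). For completeness we prove it by the usual resolvent argument.

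\begin{lemma}\label{stat}
Let $x^*$ be tilt-stable, with $M:=M_\delta$ as in Definition \ref{tilt}. If $x$ is stationary for $v$ and $(x,v)$ is close enough to $(x^*,0)$, then $x=M(v)$.
\end{lemma}
\begin{proof}
The function $p(u):=\max\{\langle u,z\rangle-\varphi(z)\,|\,z\in\Gamma\cap\mathbb{B}(x^*,\delta)\}$ is finite and convex. For $u,u'$ near $0$ we have $\langle M(u),u'-u\rangle\le p(u')-p(u)\le\langle M(u'),u'-u\rangle$, so $\nabla p=M$ near $0$.

Let $\ell$ be a Lipschitz constant of $\nabla\varphi$ near $x^*$, and fix $\rho>\ell$. The proximal mapping $(I+\rho\,\partial p)^{-1}$ is everywhere defined, single-valued and nonexpansive \cite[Section 31]{Roc70}, and it sends $\rho x^*$ to $0$. So $u:=(I+\rho\,\partial p)^{-1}(v+\rho x)$ is near $0$. The point $z:=M(u)$ is then near $x^*$ and stationary for $u$, and $u-v=\rho(x-z)$. Adding the stationarity inequalities of $x$ and $z$ gives
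\[
 \rho\|x-z\|^2=\langle u-v,x-z\rangle\le\langle\nabla\varphi(z)-\nabla\varphi(x),x-z\rangle\le\ell\|x-z\|^2 .
\]
Hence $z=x$ and $u=v$.
\end{proof}

Let $q:=\dim\Ker X^*$. After conjugating $g$ by a fixed orthogonal matrix, we may assume that $\Ker X^*$ is spanned by the last $q$ coordinate vectors. We partition matrices into blocks of sizes $n-q$ and $q$, allowing empty blocks. Then $X^*_{11}\succ0$, and the other blocks of $X^*$ vanish. The hypothesis we use is
\begin{equation}\label{ND}
 \mathcal{R}:=\big\{(g'(x^*)u)_{22}\ |\ u\in\Ker\A\big\}=\mathbb{S}^q .
\end{equation}
For surjective $\A$ this is constraint nondegeneracy, so the next theorem can also be extracted from \cite{Sun06,MNR15}. Our proof uses the Schur complement form of the reduction in \cite[Section 3.4.4]{BS00} and keeps the reduced multiplier fixed. The same parametrization of multipliers appears in Zheng and Ding \cite[Section 2]{ZD26}.

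\begin{theorem}\label{nec}
If $x^*$ is tilt-stable and \eqref{ND} holds, then $\Z(S^*)=\{0\}$ for every $S^*\in\Lambda^*$.
\end{theorem}
\begin{proof}
{\bf Step 1: a family of tilted minimizers.} Since $X^*S^*=0$, all blocks of $S^*$ vanish except possibly $T:=S^*_{22}\preceq0$. For $x$ near $x^*$ define the $\mathcal{C}^1$ mappings
\begin{gather*}
 h(x):=g_{22}(x)-g_{21}(x)g_{11}(x)^{-1}g_{12}(x),\qquad
 E(x):=\begin{pmatrix}-g_{11}(x)^{-1}g_{12}(x)\\ I_q\end{pmatrix},\\
 S(x):=E(x)TE(x)^\top,\qquad V(x):=\nabla\varphi(x)+\nabla g(x)S(x)-\nabla L_{S^*}(x^*).
\end{gather*}
Then $h(x^*)=0$, $h'(x^*)u=(g'(x^*)u)_{22}$, $S(x^*)=S^*$ and $V(x^*)=0$. Suppose that $x$ is near $x^*$ and
\begin{equation}\label{face}
 \A x=b,\qquad h(x)\succeq0,\qquad h(x)T=0 .
\end{equation}
The Schur complement criterion gives $x\in\Gamma$. Also $S(x)\preceq0$, and $g(x)S(x)=0$ because $g(x)E(x)=\binom{0}{h(x)}$. As $\nabla L_{S^*}(x^*)\in\Img\A^*$, we obtain $S(x)\in\Lambda(x,V(x))$. Lemmas \ref{mult} and \ref{stat} now show that $x=M(V(x))$.

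\medskip\noindent
{\bf Step 2: two curves in this family.} Let $w\in\Z(S^*)$ and $W:=g'(x^*)w$, so that $W_{12}T=0$ and $W_{22}T=0$. Split $W_{22}=D_+-D_-$ into its positive and negative parts $D_\pm\succeq0$. Both vanish on $\Ker W_{22}$, so $D_\pm T=0$. By \eqref{ND} there is $u_-\in\Ker\A$ with $h'(x^*)u_-=D_-$. Then $u_+:=u_-+w\in\Ker\A$ satisfies $h'(x^*)u_+=D_+$.

Let $\Pi$ be the orthogonal projection onto $N:=\Ker\A\cap\Ker h'(x^*)$. For small $u\in\Ker\A$ put $F(u):=(h(x^*+u),\Pi u)\in\mathbb{S}^q\times N$. By \eqref{ND}, $F'(0)$ is bijective. The inverse function theorem yields curves $x_\pm(t):=x^*+F^{-1}(tF'(0)u_\pm)$ in $\A^{-1}(b)$ with
\[
 x_\pm(t)=x^*+tu_\pm+o(t)\quad{\rm and}\quad h(x_\pm(t))=tD_\pm .
\]
Both curves satisfy \eqref{face} for small $t>0$.

\medskip\noindent
{\bf Step 3: comparison of the tilts.} Let $\kappa$ be a Lipschitz constant of $M$ near $0$. By Step 1,
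\[
 \|x_+(t)-x_-(t)\|\le\kappa\|V(x_+(t))-V(x_-(t))\| .
\]
Dividing by $t$ and letting $t\downarrow0$ gives $\|w\|\le\kappa\|V'(x^*)w\|$. The upper block of $E'(x^*)w$ is $-(X^*_{11})^{-1}W_{12}$ and its lower block is zero. So $(E'(x^*)w)T=0$, and therefore $S'(x^*)w=0$. Hence $V'(x^*)w=\nabla^2L_{S^*}(x^*)w=0$, and $w=0$.
\end{proof}

To state the necessary conditions of \cite{LPB24}, let $\mathcal{L}$ be the linear span of the normal cone $\{S\preceq0\,|\,X^*S=0\}$ to $\mathbb{S}^n_+$ at $X^*$. It consists of the symmetric matrices that vanish outside the $(2,2)$ block.

\begin{corollary}\label{LPBnec}
{\rm(\cite[Theorems 3.3 and 3.4]{LPB24})} Let $g(x)=\B x-B$ with $\B$ linear, and let $S^*\in\Lambda^*$. Assume one of the conditions
\[
 {\bf(A)}\ \ \mathcal{L}\cap(\B^*)^{-1}(\Img\A^*)=\{0\},\qquad\qquad{\bf(B)}\ \ \B^*\mathcal{L}\subset\Img\A^* .
\]
If $x^*$ is tilt-stable, then $\Ker\nabla^2\varphi(x^*)\cap\Ker\A\cap\widehat{\Upsilon}=\{0\}$.
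\end{corollary}
\begin{proof}
Since $g$ is affine, this intersection is $\Z(S^*)$, so we only have to check \eqref{ND}. For $H\in\mathcal{L}$, we have $\B^*H\in\Img\A^*=(\Ker\A)^\perp$ if and only if $H_{22}\perp\mathcal{R}$. Thus (A) says that $\mathcal{R}=\mathbb{S}^q$, and (B) says that $\mathcal{R}=\{0\}$. But $\mathcal{R}$ contains $(\B(\widehat{x}-x^*))_{22}=g_{22}(\widehat{x})\succeq\eta I_q$. So (B) forces $q=0$, in which case \eqref{ND} is trivial.
\end{proof}

\begin{corollary}\label{iff}
Suppose that $\nabla^2\varphi(x^*)\succeq0$ and that \eqref{ND} holds. Then $\Lambda^*$ has exactly one element $S^*$, and $x^*$ is tilt-stable if and only if $\Z(S^*)=\{0\}$.
\end{corollary}
\begin{proof}
The set $\Lambda^*$ is nonempty by Lemma \ref{mult}. The difference $H$ of two of its elements lies in $\mathcal{L}$ and satisfies $H_{22}\perp\mathcal{R}$, so $H=0$. Now apply Theorems \ref{suff} and \ref{nec}.
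\end{proof}

\begin{remark}
{\bf(a)} Theorems 3.3 and 3.4 of \cite{LPB24} also assume that a certain cone $K^*$ lies in $\Img\B$ and that $\B$ is injective on $\B^{-1}(K^*)$. Corollary \ref{LPBnec} needs neither assumption.

\noindent
{\bf(b)} For affine $g$, Corollary \ref{iff} gives the equivalence in \cite[Corollary 3.3]{LPB24}. The condition printed there omits $\Ker\A$, which is present in the two theorems it combines and must be kept. Indeed, for $\varphi=0$ and $g(x)=x$ on $\mathbb{R}$ with the constraint $x=1$, the solution is tilt-stable although $\Ker\nabla^2\varphi(x^*)\cap\widehat{\Upsilon}=\mathbb{R}$.
\end{remark}

\subsection{Application to linear SDPs}\label{sec3.3}

Let $X^*$ solve a strictly feasible problem $\min\{\langle C,X\rangle\ {\rm s.t.}\ \A X=b,\ X\succeq0\}$. Here $-\Lambda^*$ is the set of optimal dual slack matrices $Z$. By Theorem \ref{suff}, $X^*$ is tilt-stable if every such $Z$ is dual nondegenerate, that is,
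\[
 W\in\mathbb{S}^n,\quad\A W=0,\quad WZ=0\quad\Longrightarrow\quad W=0 .
\]
By Theorem \ref{nec}, the converse holds under \eqref{ND}. The statements on linear SDPs in \cite[Propositions 3.2 and 3.3]{LPB24} are instances of Corollaries \ref{LPBsuff} and \ref{LPBnec}.

Theorem \ref{suff} is strictly stronger than Corollary \ref{LPBsuff}, even for linear problems. Minimize $x_1+x_2+x_3$ subject to $\Diag(x)\succeq0$. At $x^*=0$, the set $\Lambda^*$ consists of all $S\preceq0$ with diagonal entries $-1$. For each of them $\Diag(w)S=0$ forces $w=0$, so Theorem \ref{suff} applies. On the other hand, $\Lambda^*$ is not a singleton, its minimum rank is one, and $(1,-1,0)\in\{\nabla\varphi(x^*)\}^\perp\cap\Upsilon$. So neither case of Corollary \ref{LPBsuff} applies.

\section{Conclusion}\label{sec4}

The sufficient conditions of \cite{LPB24} follow from one compactness argument, in which Lemma \ref{product} takes the place of the second-order theory of the semidefinite cone. The minimum rank enters only at the end, as a lower bound on the dimension of $\Img S$. The hypotheses of the necessary conditions imply the nondegeneracy condition \eqref{ND}, under which it is enough to compare two curves of tilted minimizers. We have not addressed necessity when \eqref{ND} fails.

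\end{document}
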